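\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dt}{\partial_t}

\begin{document}
\begin{frontmatter}

\title{When the steady state of a harmonic regulator can replace the experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Harmonic regulators for nonlinear plants described by a Lipschitz library of functions can be computed from an experiment by a semidefinite program. We ask whether noise-free samples of the periodic steady state, taken while a contractive regulator is running, can replace the experiment. Consider an accessible plant with one input, one error and a non-redundant analytic library, for which the program is solvable for every number of oscillators. We prove that exactly one of two cases occurs. Either the plant has a periodic zero-error motion along which the input and the library are trigonometric polynomials, or almost every contractive regulator above an explicit order has a steady state that is as good a dataset as any experiment. For accessible analytic plants with several inputs and errors, the second conclusion holds at any order after a chain of lags is appended, provided the error is not a trigonometric polynomial. For controllable plants with one input, one error and a single transcendental nonlinearity, we obtain a criterion valid for every contractive gain: if the internal model contains the exosystem frequencies and is larger than the plant, the steady state replaces the experiment if and only if regulation is not exact.
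\end{abstract}

\begin{keyword}
Data-driven control \sep output regulation \sep nonlinear systems \sep persistency of excitation
\end{keyword}

\end{frontmatter}

\section{Introduction}

Direct data-driven control computes a controller from measured samples by convex programming \cite{DT20}. Hu, De Persis, Simpson-Porco and Tesi \cite{HDST} brought this approach to the regulation of nonlinear plants driven by periodic exosignals. Following the model-based design of \cite{APM15}, their regulator contains $\ell$ oscillators. It makes the loop contractive and leaves a periodic error whose harmonics up to order $\ell$ vanish. Its gain comes from a semidefinite program (SDP) in which a linear constraint filters the unmeasured exosignal out of the data. The same filter has since been used for passivity-based designs \cite{LG25}, almost periodic exosignals \cite{LLWX26} and input-output data \cite{BLHD26}. All these works start from a dedicated experiment.

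Suppose that a regulator is already running and has to be retuned, for instance because the plant has changed since commissioning. Is another experiment needed, or can the SDP be fed with samples of the steady state? One expects a negative answer. The input is a function of the closed-loop state, there is no noise, and the only external signal is the one that the SDP filters out. For a linear plant nothing survives the filter. A nonlinear plant, however, generates higher harmonics, and these do survive.

In this note we show that the surviving harmonics are usually enough. Call a steady state \emph{exciting} if the input, the library and the exosystem modes are linearly independent along it. Such a steady state is as good as any experiment, and for square plants no other steady state makes the SDP feasible (Proposition~\ref{prop:data}). A steady state with zero error is never exciting (Proposition~\ref{prop:level}). Our main results are converses of this last fact. The first two concern accessible plants with a non-redundant analytic library.
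\begin{itemize}
\item Let the plant have one input and one error, and let the SDP be solvable at every order. Then either there is a periodic zero-error motion along which the input and the library are trigonometric polynomials, or almost every contractive gain is exciting as soon as $2\ell\ge n+q+\delta$ (Theorem~\ref{thm:dich}). Here $n$ is the plant order, $q$ the library size and $\delta$ the number of exosystem modes. This rests on a criterion for square plants that involves only the measured error (Theorem~\ref{thm:square}).
\item For any number of inputs and errors and any $\ell$, if the error is not a trigonometric polynomial, then almost every contractive gain is exciting once a chain of lags of explicit length is appended (Theorem~\ref{thm:lags}).
\item Let the plant be controllable, with one input, one error and a single transcendental nonlinearity. If $2\ell\ge n$ and the internal model contains the exosystem frequencies, then \emph{every} contractive gain with nonzero error is exciting (Theorem~\ref{thm:one}). The bound on $\ell$ is sharp, and the result covers the robot arm of \cite{HDST}.
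\end{itemize}

The closest earlier results are of three kinds. First, linear systems can be identified in closed loop without a probing signal if the controller has high enough order \cite{GLS77,GBBM09,BGM10}. There the excitation is supplied by noise with a full spectrum. Theorem~\ref{thm:one} is a deterministic counterpart, and its degree count is borrowed from that theory. Second, Lin and Kanellakopoulos \cite{LK98,LK99} showed that nonlinearities lower the richness required of the reference in adaptive backstepping. They exploit triangular forms and asymptotically exact tracking, whereas here exact tracking rules out excitation. Third, analytic libraries are known to be excited by random inputs and noise \cite{MGDL26}, and identification from one response with freely chosen initial state and forcing is studied in \cite{BHOT26}; see also \cite{DT21} for experiment design and \cite{PSA17} for excitation along solutions of autonomous systems.

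The new difficulty is that we have neither noise, nor a free input, nor a free initial state. The data lie on one periodic orbit, and only the feedback gain can move it. Analyticity shows at once that almost all gains are exciting or none is, and the work lies in deciding which. We do so by a dimension count in the spirit of \cite{Sontag02}: the steady states form a family whose dimension grows with $\ell$, while the non-exciting motions of the plant are too few to contain it.

The results assume noise-free samples and a contractive regulator already in place. We give no lower bound on the level of excitation, which is at most proportional to the residual error.

\emph{Outline.} Section~\ref{sec:sys} presents the plant and the regulator. Section~\ref{sec:data} relates excitation to the SDP. Analytic libraries are treated in Section~\ref{sec:main}, and a single nonlinearity in Section~\ref{sec:one}. The appendix proves Lemma~\ref{lem:gains}.

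\section{Systems of interest and their steady states}\label{sec:sys}

As in \cite{HDST}, the plant is
\begin{equation}\label{plant}
\dot w=Sw,\qquad \dot x=AZ(x)+Bu+Pw,\qquad e=C_eZ(x)+Q_ew,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $e\in\R^p$ and library $Z(x)=\col(x,Q(x))\in\R^q$. Only $S$ and $Z$ are known, and $w$ is not measured. The initial condition $w(0)$ is arbitrary and fixed throughout. We write $Z_x$ and $Q_x$ for the Jacobians of $Z$ and $Q$.

\begin{assumption}\label{as:w}
$\mathrm e^{SD}=I$ for some $D>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
$Q$ is continuously differentiable, and $Q_x^\top Q_x\preceq R_QR_Q^\top$ on $\R^n$ for some matrix $R_Q$.
\end{assumption}

Both assumptions are in force everywhere below. Let $\delta$ be the degree of the minimal polynomial of $S$. Let $\mu(t)\in\R^\delta$ list the modes of $S$, namely $\cos\sigma t$ and $\sin\sigma t$ for each distinct pair of eigenvalues $\pm i\sigma\neq0$, and the constant $1$ if $S$ is singular. Then $w=\Lambda\mu$ for an unknown matrix $\Lambda$. We set $\omega=2\pi/D$ and write $\hat v(k)$ for the coefficient of $\mathrm e^{ik\omega t}$ in the Fourier series of a $D$-periodic signal $v$. Trigonometric polynomials are understood to have period $D$.

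The regulator of order $\ell$ is
\begin{equation}\label{reg}
\dot\eta=\Phi\eta+Ge,\qquad u=K_ZZ(x)+K_\eta\eta,
\end{equation}
with gain $K=(K_Z,K_\eta)$ and
\begin{equation}\label{im}
\begin{gathered}
\Phi=I_p\otimes\phi,\qquad G=I_p\otimes\Gamma,\qquad \Gamma=\col(1,0,1,\dots,0,1),\\
\phi=\operatorname{diag}(0,\phi_1,\dots,\phi_\ell),\qquad
\phi_k=\begin{bmatrix}0&k\omega\\-k\omega&0\end{bmatrix}.
\end{gathered}
\end{equation}
The pair $(\phi,\Gamma)$ is controllable, and the other choices of $\Gamma$ allowed in \cite{HDST} differ by a change of coordinates. We put $N=2\ell+1$ and $n_\eta=pN$. Let $J(x)$ be the Jacobian of the closed loop with respect to $\xi=\col(x,\eta)$.

\begin{definition}
The gain $K$ is \emph{contractive} if there are $X\succ0$ and $\gamma>0$ such that $J(x)X+XJ(x)^\top\preceq-\gamma I$ for all $x$. The set of contractive gains is denoted by $\KK$, or by $\KK_\ell$ when the order matters.
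\end{definition}

For $K\in\KK$ the loop has a unique $D$-periodic solution, and this solution attracts all others \cite{PPWN04}, \cite[Appendix B]{HDST}. We call it the \emph{steady state} and denote its signals by $x_*,\eta_*,u_*,e_*$.

\begin{lemma}\label{lem:gains}
Let $(\Phi,G)$ in \eqref{reg} be any pair of matrices, not necessarily \eqref{im}.
\begin{enumerate}[label=(\roman*)]
\item $\KK$ is open and connected, and contractivity persists under small changes of $\Phi$.
\item If $Q$ is real analytic, the steady state is jointly analytic in $(t,K,\Phi)$.
\item If $K\in\KK$ and a filter $\dot\zeta=\Phi_1\zeta+G_1e$ with $\Phi_1$ Hurwitz is appended to $\eta$, then $(K,0)$ is contractive for the enlarged regulator.
\end{enumerate}
\end{lemma}

\begin{proof}
See \ref{app}.
\end{proof}

We will also use three elementary facts about the internal model \eqref{im}.
\begin{enumerate}[label=(F\arabic*)]
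\item $\hat e_*(k)=0$ for $|k|\le\ell$. This follows from $(ik\omega I-\Phi)\hat\eta_*(k)=G\hat e_*(k)$ and the controllability of $(\phi,\Gamma)$.
\item If $K\in\KK$, then $(\Phi,K_\eta)$ is observable. Indeed, an eigenvector $\eta_0$ of $\Phi$ with $K_\eta\eta_0=0$ would give the Hurwitz matrix $J(x)$ an eigenvector $\col(0,\eta_0)$ with imaginary eigenvalue. Hence, for $m=p=1$, every trigonometric polynomial of degree at most $\ell$ equals $K_\eta \mathrm e^{\Phi t}\eta_0$ for some $\eta_0$.
\item Let $\chi(s)=\det(sI-\phi)$ and $\Xi(s)=\chi(s)(sI-\Phi)^{-1}G$. Smooth solutions of \eqref{reg} satisfy $\chi(\dt)\eta=\Xi(\dt)e$. By controllability, $\kappa\mapsto\kappa\,\Xi(s)$ is a bijection from $\R^{1\times n_\eta}$ onto the real polynomial rows with $p$ entries and degree less than $N$.
\end{enumerate}

\section{The steady state as a dataset}\label{sec:data}

A dataset consists of samples of $(u,x,\dot x,e)$ at known times. Each sample is paired with a value of $\eta$ for the internal model to be tuned, and with $\dot\eta=\Phi\eta+Ge$. This internal model is simulated offline, so its order and the values of $\eta$ are at the designer's disposal. Let $U_0,\mathcal Z_0,\mathcal Z_1,\mathcal M$ have as columns the samples of $u$, $\col(\xi,Q(x))$, $\dot\xi$ and $\mu$, and let $\mathcal R_Q=\col(R_Q,0)$.

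Up to a change of variables and a Schur complement, the SDP of \cite[Proposition 1]{HDST} asks for $\mathcal G$ and $X\succ0$ such that
\begin{gather}
\mathcal Z_0\mathcal G=I,\qquad \mathcal M\mathcal G=0,\label{sdp1}\\
A_cX+XA_c^\top+E_cE_c^\top+X\mathcal R_Q\mathcal R_Q^\top X\prec0,\label{sdp2}
\end{gather}
where $[A_c\ \ E_c]=\mathcal Z_1\mathcal G$. It returns the feedback $u=U_0\mathcal G\col(\xi,Q(x))$. It is shown in \cite{HDST} that under \eqref{sdp1} the closed loop is
\begin{equation}\label{lure}
\dot\xi=A_c\xi+E_cQ(x)+\col(P,GQ_e)\,w,
\end{equation}
and that \eqref{sdp2} makes it contractive. We call a gain \emph{certifiable} if the matrices $A_c,E_c$ of its closed loop satisfy \eqref{sdp2} for some $X\succ0$. Certifiable gains form an open subset of $\KK$, and no dataset can return any other gain.

\begin{definition}
Let $T_0=m+q+\delta$. A steady state, or the gain that produces it, is \emph{exciting} if the $T_0$ entries of $\psi=\col(u_*,Z(x_*),\mu)$ are linearly independent functions of time.
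\end{definition}

All solutions converge to the steady state. So this is the same as persistency of excitation of $\col(u,Z(x),\mu)$, from some time on, along every closed-loop solution.

\begin{proposition}\label{prop:data}
\begin{enumerate}[label=(\roman*)]
\item If the steady state is exciting, then $T_0$ suitable samples of it determine $A$, $B$ and $C_e$. For every order, they give a dataset on which the SDP admits all certifiable gains. If $Q$ is analytic, almost every choice of $T_0$ sampling times in any interval is suitable.
\item Let $m=p$. If the SDP of some order is feasible on samples of the steady state, then the steady state is exciting.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By linear independence, $\det[\psi(t_1)\ \cdots\ \psi(t_{T_0})]$ is not identically zero. If it is analytic, it is nonzero almost everywhere. Choose times at which it is nonzero. The identities $\dot x=[B\ \ A\ \ P\Lambda]\psi$ and $e=[0\ \ C_e\ \ Q_e\Lambda]\psi$ then determine the matrices. Pair each sample with $\eta=0$, and pair the first sample again with each unit vector $\eta$. The resulting matrix $\col(U_0,\mathcal Z_0,\mathcal M)$ is square and invertible. Thus every gain equals $U_0\mathcal G$ for some $\mathcal G$ satisfying \eqref{sdp1}.

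(ii) Suppose that $a^\top u_*+c^\top Z(x_*)+d^\top\mu=0$, and let $K$ be the gain returned by the SDP. Evaluate the relation at the samples and multiply by $\mathcal G$. This gives $a^\top K_\eta=0$ and $a^\top K_Z+c^\top=0$. By (F2), $K_\eta$ is injective on $\ker\Phi$, which has dimension $p=m$. So $K_\eta$ has full row rank and $a=0$. Then $c=0$, and finally $d=0$.
\end{proof}

Write $\|\cdot\|$ for the root mean square over one period, and $|\cdot|$ for Euclidean and induced norms. The \emph{excitation level}
\[
\varsigma=\min\big\{\|a^\top u_*+c^\top Z(x_*)+d^\top\mu\| : |a|^2+|c|^2=1,\ d\in\R^\delta\big\}
\]
is positive exactly when the steady state is exciting.

\begin{proposition}\label{prop:level}
Every contractive gain satisfies $\varsigma\le\|e_*\|/|C_e|$. In particular, a steady state with $e_*=0$ is not exciting. Neither is any steady state when $Z(x)=x$.
\end{proposition}

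\begin{proof}
We have $C_e\ne0$, since otherwise $J(x)$ would inherit the eigenvalues of $\Phi$. Take a unit vector $\theta$ with $|C_e^\top\theta|=|C_e|$. The function $\theta^\top e_*/|C_e|$ is one of those in the definition of $\varsigma$. If $Z(x)=x$, then $x_*$ is a linear function of $w$, hence of $\mu$.
\end{proof}

\section{Excitation by the residual error}\label{sec:main}

This section requires a further assumption. We denote by $B_j$ the columns of $B$.

\begin{assumption}\label{as:an}
The library is real analytic and non-redundant, that is, $1,Z_1,\dots,Z_q$ are linearly independent on $\R^n$. The plant is accessible, that is, the Lie algebra generated by
\[
f_0=\col(1,AZ(x)+Pw(t)),\qquad f_j=\col(0,B_j),\quad j=1,\dots,m,
\]
has rank $n+1$ at every $(t,x)\in\R\times\R^n$.
\end{assumption}

For linear plants, accessibility is controllability. By Lemma~\ref{lem:gains}, the Gram matrix $W(K)=\int_0^D\psi\psi^\top dt$ is analytic on the connected set $\KK$. Hence either no gain is exciting, or the non-exciting gains form a relatively closed set of measure zero. In the second case we say that \emph{almost every gain is exciting}. An arbitrarily small random perturbation of a certifiable gain, drawn from a density, is then certifiable and exciting with probability one. The exceptional set depends on the plant and on $w(0)$.

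We will differentiate the steady state with respect to the gain. Its derivative $(x',\eta',u')$ in a direction $K'=(K_Z',K_\eta')$ is linear in $K'$ and solves
\begin{equation}\label{var}
\dot x'=AZ_xx'+Bu',\qquad \dot\eta'=\Phi\eta'+GC_eZ_xx',\qquad u'=K_ZZ_xx'+K_\eta\eta'+\nu,
\end{equation}
where $Z_x=Z_x(x_*(t))$ and $\nu=K_Z'Z(x_*)+K_\eta'\eta_*$. The next lemma says that a robust lack of excitation ties one input to the other signals, in all but a few directions of the gain. The number of directions lost does not depend on the regulator.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:an} hold and let $(\Phi,G)$ be arbitrary. Let $\mathcal V$ be a linear space of gains, and let $\mathcal O\subset\KK$ be a nonempty relatively open subset of $\mathcal V$ that contains no exciting gain. Then there are a gain $K\in\mathcal O$, a subspace $\mathcal T\subset\mathcal V$ of codimension at most $T_0-1$, and analytic rows $\alpha(t)\not\equiv0$ and $\beta(t)$, such that the derivative at $K$ in every direction of $\mathcal T$ satisfies
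\begin{equation}\label{tie}
\alpha(t)u'(t)+\beta(t)x'(t)=0\qquad\text{for all }t.
\end{equation}
\end{lemma}

\begin{proof}
Shrink $\mathcal O$ so that the singular matrix $W$ has constant rank and has an analytic unit null vector $\lambda(K)$. Shrink it again so that the map $\lambda$, which takes values in a sphere of dimension $T_0-1$, has constant rank. A nonempty level set $\mathcal F$ of $\lambda$ is then a submanifold of codimension at most $T_0-1$. Let $\col(a,c,d)\neq0$ be the value of $\lambda$ on $\mathcal F$.

Let $\mathcal I$ be the space of analytic functions $F(t,x,u)$ on $\R\times\R^n\times\R^m$ that vanish along the steady state of every gain in $\mathcal F$. It contains $a^\top u+h_0$, where $h_0=c^\top Z(x)+d^\top\mu(t)$. We claim that $\partial F/\partial u_j\notin\mathcal I$ for some $F\in\mathcal I$ and some $j$.

Suppose not. Then the constants $a_j$ lie in $\mathcal I$, so $a=0$. Let $\mathcal I_0$ consist of the members of $\mathcal I$ that do not depend on $u$; thus $h_0\in\mathcal I_0$. For $h\in\mathcal I_0$, differentiation in time shows that
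\[
L_{f_0}h+\sum_{j=1}^m u_jL_{f_j}h\in\mathcal I .
\]
By supposition $L_{f_j}h\in\mathcal I_0$ for $j\ge1$, and therefore $L_{f_0}h\in\mathcal I_0$ as well. So $\mathcal I_0$ is invariant under the Lie algebra of Assumption~\ref{as:an}.

We finish the claim with a standard argument from analytic accessibility theory \cite{SJ72}. Fix a point $z_0=(t,x_*(t))$ on one of the steady states, and fields $Y_0,\dots,Y_n$ of the Lie algebra that are independent at $z_0$. In the analytic chart $s\mapsto\exp(s_nY_n)\circ\dots\circ\exp(s_0Y_0)(z_0)$, the partial derivatives of $h_0$ at $s=0$ are
\[
L_{Y_0}^{k_0}\cdots L_{Y_n}^{k_n}h_0(z_0)=0 .
\]
Hence $h_0\equiv0$. Then $c^\top Z$ is constant, so $c=0$ and $d=0$. This contradiction proves the claim.

Take $F$ and $j$ as in the claim, and $K\in\mathcal F$ along whose steady state $\partial F/\partial u_j$ is not identically zero. Let $\alpha=\partial F/\partial u$ and $\beta=\partial F/\partial x$ along that steady state, and let $\mathcal T$ be the tangent space of $\mathcal F$ at $K$. Differentiating $F(t,x_*,u_*)=0$ along $\mathcal T$ gives \eqref{tie}.
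\end{proof}

For $K\in\KK_\ell$, let $r(K)$ be the dimension of the space of real polynomial rows $\rho(s)$ of degree less than $N$ such that $\rho(\dt)e_*=0$. It counts the linear differential equations with constant coefficients and order less than $N$ that the error satisfies.

\begin{theorem}\label{thm:square}
Let Assumption~\ref{as:an} hold, let $m=p$, and let $N>N_0:=n+T_0-1$. If $r(K)<N-N_0$ for one gain $K\in\KK_\ell$, then almost every gain in $\KK_\ell$ is exciting.

In particular, this is the case if $m=p=1$, $2\ell\ge n+q+\delta$, and for one contractive gain $\hat e_*(k)\neq0$ for more than $(n+q+\delta)/2$ positive integers $k$.
\end{theorem}

\begin{proof}
The number $r(K)$ is the corank of the Gram matrix of the entries of $e_*,\dots,\dt^{N-1}e_*$. So $\mathcal O=\{K\in\KK_\ell: r(K)<N-N_0\}$ is open and nonempty. Suppose that it contains no exciting gain, and apply Lemma~\ref{lem:key} with $\mathcal V$ the space of all gains. After renumbering the inputs, $\alpha_1(t_0)\ne0$ for some $t_0$. Denote by $K_{\eta,j}$ the rows of $K_\eta$, and set
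\[
\mathcal U=\{\eta: K_{\eta,j}\Phi^k\eta=0\ \text{ for } 2\le j\le m,\ 0\le k<N\}.
\]
This subspace has codimension at most $(m-1)N$. It is $\Phi$-invariant because $\chi(\Phi)=0$.

Consider the directions that add a row $\kappa\in\R^{1\times pN}$ to $K_{\eta,1}$ and leave the rest of the gain unchanged. Impose three linear conditions on $\kappa$: the direction lies in $\mathcal T$, $x'(t_0)=0$, and $\eta'(t_0)\in\mathcal U$. The admissible $\kappa$ form a space of dimension at least
\[
pN-(T_0-1)-n-(m-1)N=N-N_0 .
\]

Fix an admissible $\kappa$, and let $\bar\eta$ be the class of $\eta'$ modulo $\mathcal U$. By \eqref{var}, $u_2',\dots,u_m'$ are linear functions of $(x',\bar\eta)$. By \eqref{tie}, so is $u_1'$ near $t_0$. Hence $(x',\bar\eta)$ solves a homogeneous linear differential equation near $t_0$, and it vanishes at $t_0$. It follows that $x'=0$ and $u'=0$ near $t_0$. There \eqref{var} reduces to
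\[
\dot\eta'=\Phi\eta',\qquad \kappa\eta_*=-K_{\eta,1}\eta' .
\]
Apply $\chi(\dt)$ to the second identity. By (F3) we get $\kappa\,\Xi(\dt)e_*=0$ near $t_0$, and by analyticity on all of $\R$. Since $\kappa\mapsto\kappa\,\Xi$ is injective, $r(K)\ge N-N_0$. This contradicts $K\in\mathcal O$. So some gain is exciting, and then almost every gain is.

For $m=p=1$ we have $N_0=n+q+\delta$. If $e_*$ has $h\le\infty$ harmonics of positive index, its annihilators are the polynomials that vanish at the corresponding $2h$ points $\pm ik\omega$. Thus $r(K)=\max(N-2h,0)$, which gives the last statement.
\end{proof}

For $m=p=1$, Theorem~\ref{thm:square} leaves open only the case in which the error has few harmonics for every gain. We show next that adding these harmonics to the internal model then removes the error altogether. This needs a proof, because in a nonlinear loop the suppression of one harmonic could create others.

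\begin{proposition}\label{prop:alt}
Let Assumption~\ref{as:an} hold, and let $m=p=1$ and $2\ell\ge n+q+\delta$. Suppose that $\KK_\ell$ is nonempty and contains no exciting gain. Then there is $\ell_1$ such that $e_*=0$ for every contractive gain of every order $\ell'\ge\ell_1$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of integers $k$ for which the analytic function $K\mapsto\hat e_*(k)$ is not identically zero on $\KK_\ell$. It is symmetric about $0$, and by (F1) it is disjoint from $[-\ell,\ell]$. A countable union of null sets is null, so some gain has $\hat e_*(k)\ne0$ for all $k\in\mathcal N$. Theorem~\ref{thm:square} then shows that $\mathcal N$ has at most $n+q+\delta<N$ elements. Put $\ell_1=\max(\mathcal N\cup\{\ell+1\})$.

Let $\ell'\ge\ell_1$ and $\tilde K\in\KK_{\ell'}$. The internal model of order $\ell'$ consists of the model $(\Phi,G)$ of order $\ell$ and of further oscillators $(\Phi_1,G_1)$. For $\epsilon>0$ we damp the latter:
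\begin{equation}\label{damped}
\dot\eta=\Phi\eta+Ge,\qquad\dot\zeta=(\Phi_1-\epsilon I)\zeta+G_1e,\qquad u=K_ZZ(x)+K_\eta\eta+K_\zeta\zeta .
\end{equation}
Let $\KK^\epsilon$ be the set of contractive gains of \eqref{damped}. By Lemma~\ref{lem:gains} it is open and connected, it contains $\tilde K$ when $\epsilon$ is small, and it contains $(K^0,0)$ for any $K^0\in\KK_\ell$.

We claim that the error has its spectrum in $\mathcal N$ for every gain $(K_Z,K_\eta,K_\zeta)$ close to $(K^0,0)$. By (F3) and polynomial interpolation at fewer than $N$ points, there is a real row $\kappa$, depending linearly on $K_\zeta$, such that
\[
\kappa(ik\omega I-\Phi)^{-1}G=K_\zeta\big((ik\omega+\epsilon)I-\Phi_1\big)^{-1}G_1,\qquad k\in\mathcal N .
\]
Both $(K_Z,K_\eta)$ and $(K_Z,K_\eta+\kappa)$ are close to $K^0$, so they lie in $\KK_\ell$. Let $(x,\eta)$ be the steady state of the second gain. Its error $e$ has spectrum in $\mathcal N$. Let $\zeta$ be the periodic response of the damped oscillators to $e$. By the choice of $\kappa$, the signal $\kappa\eta-K_\zeta\zeta$ has no harmonic of order above $\ell$. By (F2) it equals $K_\eta \mathrm e^{\Phi t}\eta_0$ for some $\eta_0$. Then $(x,\eta+\mathrm e^{\Phi t}\eta_0,\zeta)$ is a periodic solution of \eqref{plant}, \eqref{damped} with the same input and error. It must be the steady state, and the claim follows.

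For $k\notin\mathcal N$, the coefficient $\hat e_*(k)$ therefore vanishes on an open subset of $\KK^\epsilon$. By analyticity it vanishes on all of $\KK^\epsilon$, in particular at $\tilde K$. Letting $\epsilon\to0$ and using Lemma~\ref{lem:gains}(ii), we obtain the same for the undamped regulator with gain $\tilde K$. For that regulator the coefficients with $k\in\mathcal N$ vanish by (F1).
\end{proof}

\begin{theorem}\label{thm:dich}
Let Assumption~\ref{as:an} hold, let $m=p=1$, and suppose that certifiable gains exist at every order. Then exactly one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item The plant has a $D$-periodic solution with $e=0$ along which $u$ and $Z(x)$ are trigonometric polynomials.
\item For every $\ell$ with $2\ell\ge n+q+\delta$, almost every gain in $\KK_\ell$ is exciting.
\end{enumerate}
In case (A), every contractive regulator of sufficiently high order has $e_*=0$.
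\end{theorem}

\begin{proof}
Assume (A), and let $\ell$ be at least the degree of $u$ and of $Z(x)$. For $K\in\KK_\ell$, (F2) gives $u-K_ZZ(x)=K_\eta \mathrm e^{\Phi t}\eta_0$ for some $\eta_0$. So $(x,\mathrm e^{\Phi t}\eta_0)$ is the steady state and $e_*=0$. By Proposition~\ref{prop:level}, (B) fails.

Now assume that (B) fails. By Proposition~\ref{prop:alt}, there is an order $\ell'$ at which all contractive gains have $e_*=0$. We first show that all of them produce the same $(x_*,u_*)$.

Take two such gains, and let $\tilde x,\tilde u,\tilde v$ be the differences of their signals $x_*,u_*,Q(x_*)$. Fix $k$, and write $x_k,u_k,v_k$ for the $k$th Fourier coefficients of these differences. Take a certifiable gain of order at least $|k|$, with matrices $A_c,E_c,X$. By (F2), its internal model has a vector $\eta_k$ with
\[
\Phi\eta_k=ik\omega\eta_k,\qquad u_k=K_Z\col(x_k,v_k)+K_\eta\eta_k .
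\]
Both errors vanish, so $C_e\col(x_k,v_k)=0$. Hence $\xi_k=\col(x_k,\eta_k)$ satisfies $ik\omega\xi_k=A_c\xi_k+E_cv_k$. If $x_k\ne0$, we evaluate \eqref{sdp2} on $z=X^{-1}\xi_k$ and find
\[
0>-2\operatorname{Re}(z^*E_cv_k)+|E_c^\top z|^2+|R_Q^\top x_k|^2\ge|R_Q^\top x_k|^2-|v_k|^2 .
\]
If $\tilde x\ne0$, summing over $k$ gives $\|R_Q^\top\tilde x\|<\|\tilde v\|$. But Assumption~\ref{as:lip} gives $|\tilde v(t)|\le|R_Q^\top\tilde x(t)|$ for all $t$. So $\tilde x=0$. Then $B\tilde u=0$, and $\tilde u=0$ because $B\neq0$.

For the common pair $(x_*,u_*)$ and every $K\in\KK_{\ell'}$, the signal $u_*-K_ZZ(x_*)=K_\eta\eta_*$ is a trigonometric polynomial, since $\dot\eta_*=\Phi\eta_*$. As $K_Z$ ranges over an open set, $Z(x_*)$ and $u_*$ are trigonometric polynomials. This is (A).
\end{proof}

Case (A) is a version of the classical condition under which a linear internal model regulates a nonlinear plant exactly \cite{Huang01}. It can often be excluded without knowing the plant. For example, it fails whenever $x_1$ must track a nonconstant reference generated by the exosystem and the library contains $\cos x_1$. Indeed, any two trigonometric polynomials satisfy a nontrivial polynomial relation, being rational functions of $\mathrm e^{i\omega t}$. So the cosine of a nonconstant trigonometric polynomial is never a trigonometric polynomial.

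\begin{example}
The words ``almost every'' cannot be replaced by ``every''. Let $\dot x=\cos x+u$ and $e=x-\cos t$, with $Q(x)=\cos x$ and $D=2\pi$. The feedback $u=-\cos x-x-\Gamma^\top\eta$ gives $E_c=0$. It also makes $A_c$ Hurwitz, by LaSalle's principle applied to $x^2+|\eta|^2$. A small multiple of a Lyapunov matrix solves \eqref{sdp2}, so this gain is certifiable at every order. Since (A) fails, (B) holds. Yet for $\ell\ge1$ this particular gain has $e_*=0$ and is not exciting.
\end{example}

\subsection{Arbitrary order and arbitrary numbers of inputs and errors}

In Theorem~\ref{thm:square} the oscillators serve to supply many adjustable parameters. Stable filters can do the same, and with them the restrictions on $\ell$, $m$ and $p$ disappear. Let $n_1=n+n_\eta+T_0$, and extend \eqref{reg} to
\begin{equation}\label{lags}
\begin{gathered}
\dot\eta=\Phi\eta+Ge,\qquad\dot\zeta_1=-\zeta_1+e_1,\qquad\dot\zeta_k=-\zeta_k+\zeta_{k-1},\quad 2\le k\le mn_1,\\
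u=K_ZZ(x)+K_\eta\eta+K_\zeta\zeta ,
\end{gathered}
\end{equation}
where $e_1$ is any chosen component of $e$. Property (F1) is unaffected.

\begin{theorem}\label{thm:lags}
Let Assumption~\ref{as:an} hold, and let $m,p,\ell$ be arbitrary. Suppose that $e_{*1}$ is not a trigonometric polynomial for some $K^0\in\KK_\ell$. Then $(K^0,0)$ is a contractive gain of \eqref{lags}, and almost every contractive gain of \eqref{lags} is exciting.
\end{theorem}

\begin{proof}
The first statement is Lemma~\ref{lem:gains}(iii). Let $\mathcal V$ be the space of gains in which, for each $j$, the row $K_{\zeta,j}$ acts only on $\zeta_1,\dots,\zeta_{jn_1}$. Let $\mathcal O$ be the set of contractive gains in $\mathcal V$ for which $e_{*1},\dots,\dt^{mn_1-1}e_{*1}$ are linearly independent. It is relatively open and contains $(K^0,0)$. It suffices to find an exciting gain in $\mathcal O$. Suppose that there is none, and take $K,\mathcal T,\alpha,\beta$ from Lemma~\ref{lem:key}.

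\emph{Step 1: choice of an input.} Regard the variational system \eqref{var} of the extended loop as a system with state $z=\col(x',\eta',\zeta')$, free input $\nu$ and output $y=\alpha u'+\beta x'$:
\[
\dot z=J(t)z+\mathcal B\nu,\qquad y=c_0(t)z+\alpha(t)\nu .
\]
Define $c_{k+1}=\dot c_k+c_kJ$, $\alpha^0=\alpha$ and $\alpha^{k+1}=c_k\mathcal B$. Let $j$ be the largest index such that $\alpha^k_j\not\equiv0$ for some $k$. Let $k_0$ be the least such $k$, and pick $t_0$ with $\alpha_j^{k_0}(t_0)\ne0$. If $\nu_1=\dots=\nu_{j-1}=0$, repeated differentiation gives
\begin{equation}\label{reldeg}
y^{(k_0)}=c_{k_0}z+\alpha_j^{k_0}\nu_j .
\end{equation}
If also $\nu_j=0$, then $y^{(k)}=c_kz$ for all $k$. Hence, for given $z(t_0)$, analytic inputs $\nu_{j+1},\dots,\nu_m$ have no effect on $y$.

\emph{Step 2: choice of a direction.} Let $\bar z=\col(x',\eta',\zeta_1',\dots,\zeta'_{(j-1)n_1})$. Consider the directions in $\mathcal V$ that add a row $\kappa$ to $K_{\zeta,j}$ and change nothing else. They form a space of dimension $jn_1$. Require that the direction lies in $\mathcal T$ and that $\bar z(t_0)=0$. These are at most
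\[
T_0-1+n+n_\eta+(j-1)n_1=jn_1-1
\]
linear conditions, so some $\kappa\ne0$ meets them. The corresponding derivative has $y=0$, and its only nonzero input is $\nu_j=\kappa\zeta_*$.

\emph{Step 3: contradiction.} Solve the system again from the same $z(t_0)$ and with the same $\nu_1,\dots,\nu_j$, but with the feedback $\nu_k=-K_{\zeta,k}\zeta'$ for $k>j$. By Step 1 we still have $y=0$. Put $\sigma=K_{\zeta,j}\zeta'+\nu_j$. By the definition of $\mathcal V$, the quantities $u'$, $y$ and $\dot{\bar z}$ are now linear functions of $(\bar z,\sigma)$ alone. Equation \eqref{reldeg} reads
\[
y^{(k_0)}=\big(c_{k_0}z-\alpha_j^{k_0}K_{\zeta,j}\zeta'\big)+\alpha_j^{k_0}\sigma .
\]
The bracket is a linear function of $\bar z$ alone. Indeed, from any state with $\bar z=0$ the choice $\sigma=0$ keeps $\bar z$ and $y$ at zero, so the bracket vanishes at such states.

Since $y=0$, the signal $\sigma$ is a linear function of $\bar z$ near $t_0$. As $\bar z(t_0)=0$, we obtain $\bar z=0$ and $\sigma=0$ near $t_0$. There $x'=0$, so $(\dt+1)^{mn_1}\zeta'=0$. Applying $(\dt+1)^{mn_1}$ to $\kappa\zeta_*=-K_{\zeta,j}\zeta'$ yields
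\[
\sum_{k}\kappa_k(\dt+1)^{mn_1-k}e_{*1}=0
\]
near $t_0$, and hence everywhere. This contradicts $K\in\mathcal O$.
\end{proof}

\section{The case of a single nonlinearity}\label{sec:one}

With one nonlinear term, a direct argument settles every gain, with a smaller order and without Assumption~\ref{as:an}. Let $m=p=1$ and $Q(x)=\varphi(h^\top x)$, where $h\in\R^n$ and $\varphi\colon\R\to\R$ is continuously differentiable. We call $\varphi$ \emph{transcendental} if no nonzero polynomial $R$ satisfies $R(z,\varphi(z))=0$ on an open interval. Examples are $\sin$, $\cos$, $\tanh$ and $\arctan$. Partition $A=[\bar A\ \ \hat A]$ and $C_e=[\bar C_e\ \ \hat C_e]$ according to $Z$.

\begin{theorem}\label{thm:one}
Let $\varphi$ be transcendental, let every eigenvalue of $S$ be an eigenvalue of $\phi$, and let $2\ell\ge n$. Then a gain $K\in\KK_\ell$ is exciting if and only if $e_*\ne0$ and the pair $(\bar A,[B\ \ \hat A])$ is controllable.
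\end{theorem}

\begin{proof}
Replace $\varphi(z)$ by $\varphi(z)-\varphi'(0)z$, and adjust $A,C_e,K_Z$ so that the loop is unchanged. This affects neither the span of the library nor the controllability of the pair. Now $A_c=J(0)$ in \eqref{lure}, so $A_c$ is Hurwitz.

\emph{Necessity.} Proposition~\ref{prop:level} shows that $e_*\ne0$ is needed. If the pair is not controllable, there are $\lambda\in\mathbb C$ and $b\neq0$ with $b^*\bar A=\lambda b^*$ and $b^*B=b^*\hat A=0$. Then $\lambda$ is an eigenvalue of $A_c$, so $\operatorname{Re}\lambda<0$. The signal $b^*x_*$ is the periodic solution of $\dot y=\lambda y+b^*Pw$, and is thus a linear function of $\mu$. Its real or imaginary part gives a nontrivial relation among the entries of $\psi$.

\emph{Sufficiency.} Treat $v=Q(x)$ as an input in \eqref{lure}. Let $H_x,H_\eta,H_u,H_e$ be the stable transfer functions from $v$ to $x,\eta,u,e$. They satisfy
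\begin{equation}\label{tf}
(sI-\bar A)H_x=BH_u+\hat A,\qquad H_e=\bar C_eH_x+\hat C_e,\qquad (sI-\phi)H_\eta=\Gamma H_e .
\end{equation}
The last identity shows, as in (F1), that $H_e(ik\omega)=0$ for $|k|\le\ell$. For $|k|>\ell$ we have $\hat w(k)=0$, so $\hat x_*(k)=H_x(ik\omega)\hat v_*(k)$, and likewise for $u_*$ and $e_*$. Since $e_*\ne0$, it follows from (F1) that $H_e\not\equiv0$ and that $v_*$ is not constant.

The signal $v_*$ has infinitely many harmonics. Otherwise $z=h^\top x_*$ and $\varphi(z)$ would be nonconstant trigonometric polynomials. They would then satisfy a polynomial relation, which is impossible because $\varphi$ is transcendental.

Consequently, a relation $au_*+b^\top x_*+cv_*+d^\top\mu=0$ forces the identity of rational functions
\begin{equation}\label{ratrel}
aH_u+b^\top H_x+c=0 .
\end{equation}
Every solution $(a,b,c)$ of \eqref{ratrel} has $a=c=0$. To see this, suppose that $a\ne0$ and eliminate $H_u$ from \eqref{tf}. This gives
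\[
H_e=\bar C_e\big(sI-\bar A+Bb^\top/a\big)^{-1}\big(\hat A-Bc/a\big)+\hat C_e .
\]
So $H_e$ is a nonzero rational function of degree at most $n$ with $2\ell+1>n$ zeros, which is impossible. Hence $a=0$, and letting $s\to\infty$ gives $c=0$.

Now let $b^\top H_x=0$. Multiplying the first identity in \eqref{tf} by $b^\top$ shows that $(b^\top B,\bar A^\top b,b^\top\hat A)$ also solves \eqref{ratrel}. Therefore $b^\top B=b^\top\hat A=0$ and $b^\top\bar AH_x=0$. By induction, $b^\top\bar A^k[B\ \ \hat A]=0$ for all $k$. Controllability gives $b=0$, and then $d=0$.
\end{proof}

\begin{example}
The bound $2\ell\ge n$ is sharp. For $\ell\ge1$ and $n=2\ell+1$, consider
\[
\dot x=\phi x+\Gamma(u+e),\qquad e=-\Gamma^\top x+\epsilon\cos(\Gamma^\top x)+\cos\omega t,\qquad u=-\Gamma^\top(x-\eta).
\]
The pair $(\bar A,B)=(\phi-\Gamma\Gamma^\top,\Gamma)$ is controllable, and $\bar A$ is Hurwitz because $\phi$ is skew-symmetric. In the coordinates $(x,x-\eta)$, the loop with $\epsilon=0$ is linear and block triangular, with both diagonal blocks equal to $\bar A$. So the gain is contractive for small $\epsilon>0$. Moreover $\dot x-\dot\eta=\bar A(x-\eta)$. Hence $u_*=0$, and the steady state is not exciting.

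Nevertheless $e_*\ne0$. Otherwise $\dot x_*=\phi x_*$, so both $z=\Gamma^\top x_*$ and $\epsilon\cos z=z-\cos\omega t$ would be trigonometric polynomials. Then $z$ would be constant, and so would $\cos\omega t$.
\end{example}

\begin{example}
The robot arm of \cite[Example 1]{HDST} has the form
\begin{align*}
\dot x_1&=x_2+d_1, & \dot x_2&=-a_1x_1-a_2x_2+a_3x_3-a_4\cos x_1+d_2,\\
\dot x_3&=x_4+d_3, & \dot x_4&=-a_5x_1+a_6x_3-a_7x_4+a_8u+d_4,
\end{align*}
with positive constants $a_j$, error $e=x_1-\cos t$, and disturbances $d_j$ at the frequencies $0,1,2$. Thus $n=4$ and $q=\delta=5$. The pair $(\bar A,B)$ is controllable because $a_3a_8\ne0$.

Let $\ell\ge2$, and take any contractive gain. The input does not enter the first two equations, so $s^2H_e(s)\to-a_4$ as $s\to\infty$, and $H_e\not\equiv0$. If $e_*$ were zero, $v_*=\cos(\cos t)$ would have infinitely many harmonics, and then so would $e_*$. Hence $e_*\ne0$, and Theorem~\ref{thm:one} shows that the gain is exciting. By Proposition~\ref{prop:data}, almost any $11$ samples of normal operation determine $A$, $B$ and $C_e$, and allow a redesign at every order at which the SDP is solvable at all.

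The excitation is weak when regulation is good. The peak errors reported in \cite[Table 1]{HDST}, together with Proposition~\ref{prop:level}, bound $\varsigma$ by about $8.8\times10^{-4}$ for the regulator with $\ell=2$, and by about $5.7\times10^{-6}$ for the one with $\ell=4$.
\end{example}

\section{Conclusions and future work}

Under the assumptions above, the harmonics that a regulator fails to remove carry enough information to identify the plant and to redesign the regulator. In the setting of Theorem~\ref{thm:dich}, the only obstruction at high order is the classical one, in which finitely many oscillators already regulate exactly. We do not know whether the order required in Theorem~\ref{thm:square} must grow with the size of the library. It would also be useful to bound the excitation level from below, since this level decides how much measurement noise the steady-state data can tolerate.

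\appendix

\section{Proof of Lemma~\ref{lem:gains}}\label{app}

(i) Since $Z_x$ is bounded, a small change of $(K,\Phi)$ changes $J(x)$ by a uniformly small amount. This proves openness and persistence.

For connectedness we use the standard elimination of the gain from quadratic stabilizability conditions \cite{BEFB94}. Write $J=J_0(x)+\mathcal B\Theta(x)$, where $\mathcal B=\col(B,0)$, the matrix $\Theta=[K_ZZ_x\ \ K_\eta]$ is bounded, and $J_0$ does not depend on the gain. Let $\mathcal C$ be the set of pairs $(X,g)$ with $X\succ0$ and $g>0$ for which
\[
J_0(x)X+XJ_0(x)^\top-2g\mathcal B\mathcal B^\top
\]
is negative definite uniformly in $x$. This set is convex. For $(X,g)\in\mathcal C$, the linear feedback $u=-g\mathcal B^\top X^{-1}\xi$ has the form \eqref{reg} and is contractive with the matrix $X$. These feedbacks therefore form a connected subset of $\KK$.

Now let $K$ be any contractive gain, with matrix $X$. The inequality
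\[
-\mathcal B\Theta X-X\Theta^\top\mathcal B^\top\preceq 2g\mathcal B\mathcal B^\top+\tfrac1{2g}X\Theta^\top\Theta X
\]
shows that $(X,g)\in\mathcal C$ for large $g$. For fixed $X$ the contraction inequality is affine in the gain. So the segment from $K$ to the corresponding linear feedback lies in $\KK$, and $\KK$ is connected.

(ii) The closed loop is analytic and globally Lipschitz in $\xi$. Its flow is thus defined for all times, and is analytic in time, initial state, $K$ and $\Phi$. By contractivity, the Jacobian of the time-$D$ map has norm less than one in the metric $X^{-1}$. The analytic implicit function theorem shows that the fixed point $\xi_*(0)$ is analytic in $(K,\Phi)$, and the claim follows.

(iii) Let $X_1\succ0$ solve $\Phi_1X_1+X_1\Phi_1^\top=-I$, and test the enlarged loop with $\operatorname{diag}(X,gX_1)$. The diagonal blocks of the resulting symmetric matrix are at most $-\gamma I$ and $-gI$. The off-diagonal block $[G_1C_eZ_x\ \ 0]X$ is bounded independently of $x$ and $g$. Hence the matrix is uniformly negative definite for large $g$. \qed

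\end{document}
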